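# Recovery of Random Sparse Probability Measures from Low-Degree Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many atoms a probability measure on the sphere $S^{d-1}$ can have while remaining the only probability measure with its moments of degree at most $r$. The atoms are independent and uniform, $r\ge4$ is fixed, and $d\to\infty$. Sum-of-squares certificates stop at order $d^{\lfloor r/2\rfloor}$ atoms. We prove that the true order is $d^{r-1}$, a constant fraction of the parameter count. Our upper and lower bounds on the constant match as $r\to\infty$, where the threshold becomes $(1+o(1))\,d^{r-1}/(r!\log r)$. As applications we show that random tensor decompositions with order $d^{r-1}$ terms minimize the nuclear norm, and that for even $r$ a nonnegative form can vanish on exactly that many random lines. The certificate is built by a martingale that interpolates one atom at a time. The results concern exactness of the convex program, and no polynomial-time algorithm is claimed.

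## 1 Introduction

Let $\mu=\sum_{i=1}^K\mu_i\delta_{a_i}$ be a probability measure on $S=S^{d-1}$ with positive weights. We study the convex feasibility problem

$$\nu\ge0,\qquad \int f\,d\nu=\int f\,d\mu\quad\text{for every polynomial } f \text{ of degree at most } r. \tag{1}$$

Pilanci, El Ghaoui and Chandrasekaran [1] pointed out that $\ell_1$ minimization over probability measures succeeds only when the feasible set is a single point. To go further they maximize the mass of one atom, which here gives the programs

$$\max\ \nu(\{y\})\quad\text{subject to (1)},\qquad y\in S. \tag{2}$$

The answer is classical in one variable, where about $2K$ moments suffice. It is also known when the moments are replaced by Gaussian measurements [2]. We determine how large $K$ can be for polynomial moments in many variables.

General criteria for uniqueness are given in [3], and measures on spherical codes are treated in [6]. Methods based on moment matrices [4], [5] use polynomials of degree $r/2$ that vanish on the support. For generic atoms these exist only when $K=O(d^{\lfloor r/2\rfloor})$. For tensors of order three, nuclear norm certificates are known up to $d^{17/16}$ terms [7] and $d^{3/2}$ terms [8], ignoring logarithms. We know of no earlier guarantee beyond order $d^{r/2}$. Generic identifiability holds up to the parameter count $d^{r-1}/r!$ [9], but it excludes only competitors with $K$ atoms, whereas (1) also allows dense ones.

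We show that for uniformly random atoms and every fixed $r\ge4$, positivity alone reaches a constant fraction of the parameter count. When $r\to\infty$ after $d\to\infty$, this fraction is asymptotic to $1/\log r$, for both (1) and (2). Equivalently, about $2K\log(r^{d/2})$ moments are needed. This is the Donoho–Tanner law [2], with the sphere counted as $r^{d/2}$ cells of radius $r^{-1/2}$. We do not treat $r=3$, and we do not find the exact constant for a fixed $r$.

As in super-resolution [10], we certify recovery by interpolating values and gradients. The polynomial $\sum_i\langle a_i,x\rangle^r$, familiar from associative memories [11], has maxima near the atoms but not at them. We correct it by a walk that preserves all earlier constraints and avoids directions of large variance, following ideas from discrepancy theory [12], [13]. The converse adapts the truncated second moment method of [14], where the variational constant (3) below also arises.

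## 2 Sparse measures and dual certificates

Throughout, $a_1,\dots,a_K$ are independent and uniform on $S$, $r\ge4$ and $\alpha>0$ are fixed, and $d\to\infty$. Let $H$ be the space of harmonic homogeneous polynomials of degree $r$, and let $N=\dim H=(1+o(1))d^r/r!$. Define

$$\kappa_r=\inf_{0<t<1}\ \frac{1+t^{-r}}2\,\log\frac1{1-t^2}. \tag{3}$$

Treating $t^r\ge1/r$ and $t^r<1/r$ separately g, we get $\kappa_r\ge\log\frac{r}{2\log r}$.

**Theorem 2.1.** *The following statements hold simultaneously for all positive weights.*

*(a) For each $\varepsilon\in(0,1)$ there is $\alpha_0(\varepsilon)>0$, independent of $r$, with the following property. If $\alpha\le\alpha_0$, $\alpha\log r\le1-\varepsilon$ and $K\le\alpha N/d$, then with probability tending to one, $\mu$ is the only solution of (1).*

*(b) If $\alpha>1$ and $K\ge\alpha N/d$, then for large $d$, almost surely (1) has other solutions.*

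*(c) If $r\ge5$, $\alpha\kappa_r>1$ and $K\ge\alpha N/d$, then with probability tending to one, (1) has a solution with a positive density, and $\mu$ is optimal for none of the programs (2).*

Part (a) rests on the following certificate. Let $\rho(x)$ be $\sqrt r$ times the geodesic distance from $x$ to $\{\pm a_1,\dots,\pm a_K\}$.

**Theorem 2.2.** *Assume the hypotheses of Theorem 2.1(a), and fix signs $s_i=\pm1$. With probability tending to one there is $p\in H$ such that*

$$p(a_i)=s_i\ \text{ for all } i,\qquad |p(x)|\le1-c_\varepsilon\min(1,\rho(x)^2)\ \text{ for all } x\in S,$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

Part (c) rests on the absence of any certificate.

**Theorem 2.3.** *Assume the hypotheses of Theorem 2.1(c). With probability tending to one, no polynomial of degree at most $r$ that is nonconstant on $S$ attains its maximum over $S$ at $K-1$ of the atoms.*

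*Proof of Theorem 2.1.* (a) Take all $s_i=1$. A solution $\nu$ has $\int p\,d\nu=1$, so $\nu-\mu=\sum_i(x_i\delta_{a_i}+y_i\delta_{-a_i})$ for some reals $x_i,y_i$. Hence $\sum_i(x_i+(-1)^ky_i)a_i^{\otimes k}=0$ for $k=r-1$ and $k=r$. Since $K$ is below the dimension of the symmetric tensors of order $r-1$, both families are almost surely linearly independent. Thus $\nu=\mu$.

(b) The map from atoms and weights to moments is real analytic. Its domain has dimension $Kd-1$, which exceeds the number of independent moments. Off a null set its rank is locally constant, so its fibers there have positive dimension. Uniqueness does not depend on the weights, because a small multiple of $\nu-\mu$ can be added to any probability measure with the same support as $\mu$. Fubini's theorem gives the claim.

(c) By Theorem 2.3 and the supporting hyperplane theorem, every probability measure charging $K-1$ or more of the atoms has its moment vector in the interior of the moment body. The moment vectors of positive densities form a dense convex subset of this body, so they contain its interior.

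Now fix $y$, remove from $\mu$ any mass at $y$, and normalize. The resulting moment vector is interior, so it has a representing measure that charges $y$. Restoring the removed mass gives a solution of (1) with $\nu(\{y\})>\mu(\{y\})$. $\square$

**Corollary 2.4.** *Assume the hypotheses of Theorem 2.1(a), and fix nonzero reals $c_i$. The following hold with probability tending to one.*

*(i) Every signed measure $\nu$ on $S$ with $\int x^{\otimes r}d\nu=\sum_ic_ia_i^{\otimes r}$ has total variation at least $\sum_i|c_i|$, with equality only if it is supported on $\{\pm a_i\}$. In particular, the symmetric nuclear norm of this tensor is $\sum_i|c_i|$.*

*(ii) If $r$ is even, some nonnegative form of degree $r$ has exactly the lines $\mathbb Ra_i$ as its real zeros.*

*Proof.* For (i), integrate the certificate with $s_i=\operatorname{sign}c_i$ against $\nu$. For (ii), take all $s_i=1$ and use $|x|^r-p(x)$. $\square$

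### 2.1 Notation and tail bounds

The letters $C,c$ denote positive absolute constants, while $C_r,c_r$ may depend on $r$. The dimension $d$ is large in terms of all fixed parameters. A quantity is *negligible* if it is $O(\exp(-d^{c_r}))$. We use two standard inequalities.

*Hypercontractivity* [15]. A polynomial $f$ of degree at most $k$ on $S$ satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$. By Minkowski's inequality this also holds for vector-valued $f$. In particular, a polynomial of bounded degree exceeds its $L^2$ norm by a fixed positive power of $d$ only with negligible probability.

*Freedman's inequality* [16]. Suppose a martingale of symmetric $n\times n$ matrices starts at zero, has increments of norm at most $b$, and has predictable quadratic variation of norm at most $\sigma^2$. Then its norm ever reaches $t$ with probability at most $2n\exp(-t^2/(2\sigma^2+2bt/3))$. When bounded increments exceed $b$ only with negligible conditional probability, we apply this after truncating and recentering them, at negligible cost.

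Equip $H$ with $\langle p,q\rangle=N\,\mathbb E\,p(a)q(a)$, where $a$ is uniform on $S$. Evaluation at $x$ is represented by a unit vector $\phi_x$. We have $\langle\phi_x,\phi_y\rangle=g(\langle x,y\rangle)$, where the normalized Gegenbauer polynomial satisfies $g(t)=t^r+o(1)$ uniformly on $[-1,1]$. If $p(x)=\langle\Psi,x^{\otimes r}\rangle$ with $\Psi$ symmetric, then $\|\Psi\|_F=(1+o(1))\|p\|$.

Let $\nabla_S$ be the spherical gradient and $\lambda=g'(1)=r(r+d-2)/(d-1)\ge r$. We record the value and gradient at $a$ by

$$J_a:H\to\mathbb R^d,\qquad J_ap=p(a)\,a+\lambda^{-1/2}\nabla_Sp(a).$$

Differentiating the kernel gives $J_aJ_a^T=I$, so $\Pi_a=J_a^TJ_a$ is an orthogonal projector. Since $\mathbb E|\nabla_Sp|^2=r(r+d-2)\,\mathbb Ep^2$, we have

$$J_a^Ta=\phi_a,\qquad \mathbb E\,\phi_a\phi_a^T=\frac1NI,\qquad\mathbb E\,\Pi_a=\frac dNI. \tag{4}$$

**Lemma 2.5.** *If $\psi\in H$, $\|\psi\|\le1$ and $d^{-1.1}\le u\le1$, then*

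$$\mathbb P(|J_a\psi|\ge u)\le\exp(-c\,d\,u^{3/4}\log r).$$

*Proof.* Let $\Psi$ be the tensor of $\psi$, let $k=r-1$, and put $F(a)=\frac12\Psi a^{\otimes k}\in\mathbb R^d$. Since $|J_a\psi|^2\le|\nabla\psi(a)|^2/r$, the event implies $|F(a)|\ge u':=u/(2\sqrt r)$.

The components of $F$ are harmonic, so $\mathbb E|F|^2\le k!/d^k\le(k/d)^k$. Hypercontractivity with $q=d\,(u')^{2/k}/(ek)$ bounds the probability by

$$\exp\big(-d\,(u')^{2/k}/(2e)\big)\le\exp(-d\,u^{2/3}/17).$$

This suffices if $u\le1/r$, or if $r$ is below an absolute constant.

Otherwise take $q=\lceil d/100\rceil$ and an independent copy $a'$ of $a$. By Cauchy–Schwarz,

$$\mathbb E|F|^{2q}\le\|\mathbb E\,a^{\otimes2kq}\|_F=\big(\mathbb E\langle a,a'\rangle^{2kq}\big)^{1/2}=\prod_{j=0}^{kq-1}\Big(\frac{2j+1}{d+2j}\Big)^{1/2}\le\Big(1+\frac{2kq}d\Big)^{-(d-1)/4}.$$

As $(u')^{-2q}\le(4r^3)^q$, Markov's inequality gives the bound $r^{-d/10}$ for large $r$. $\square$

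## 3 Constructing the Certificate

In this section $K\le\alpha N/d$, and $\alpha$ is below a small absolute constant. Put

$$\delta=d^{-0.7},\qquad\gamma_i=1-\frac{(i-1)d}N\ge1-\alpha,\qquad\mathcal C(A)=\mathbb E_a\,\Pi_aA\Pi_a .$$

We write $\mathbb E_i$ for expectation over $a_i$ given the earlier atoms.

### 3.1 An interpolating martingale

Start with $p_0=0$. Before step $i$ we have $p_{i-1}\in H$, and we define:

- $Q_i$, the orthogonal projector onto $\bigcap_{j<i}\ker J_{a_j}$;
- $Z_i$, the span of the eigenvectors of $\mathcal C(p_{i-1}p_{i-1}^T)$ with eigenvalue above $4\alpha/N$;
- $R_i$, the orthogonal projector onto $\operatorname{ran}Q_i\cap Z_i^\perp$.

A point $a\in S$ is *admissible* at step $i$ if

$$\|J_aQ_iJ_a^T-\gamma_iI\|\le\delta,\qquad\|J_a(Q_i-R_i)J_a^T\|\le\delta,\qquad|J_ap_{i-1}|^2\le3\alpha. \tag{5}$$

For admissible $a$, let $G_a=J_aR_iJ_a^T$ and $T_a=R_iJ_a^TG_a^{-1}$, so that $J_aT_a=I$. For other $a$, let $T_a=0$. With $w_a=s_ia-J_ap_{i-1}$, set

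$$p_i=p_{i-1}+\Delta_i,\qquad\Delta_i=u_i+T_{a_i}(w_{a_i}-J_{a_i}u_i). \tag{6}$$

Here $u_i\in\operatorname{ran}R_i$ is chosen so that $\mathbb E_i\Delta_i=0$, that is,

$$(I-\mathbb E_aT_aJ_a)u_i=-\mathbb E_aT_aw_a.$$

This equation has a unique solution, because $\mathbb E_aT_aJ_a$ has norm at most $2d/N$ on $\operatorname{ran}R_i$ by (4).

If $a_i$ is not admissible, the construction *halts* after this step, and all later increments are zero. Otherwise $J_{a_i}p_i=s_ia_i$, and later increments lie in $\ker J_{a_i}$. So if the construction never halts, $p=p_K$ satisfies

$$p(a_i)=s_i,\qquad\nabla_Sp(a_i)=0,\qquad i=1,\dots,K. \tag{7}$$

**Lemma 3.1.** *With $v=1+C\sqrt\alpha\le2$, we have for every $\|\psi\|\le1$*

$$\mathbb E_i\Delta_i\Delta_i^T\preceq\frac vNI,\qquad\|\Delta_i\|\le2,\qquad|\langle\psi,\Delta_i\rangle|\le C\big(|J_{a_i}R_i\psi|+N^{-1/2}\big).$$

*If $a_i$ is admissible, then also $\|\Delta_i-s_i\phi_{a_i}\|\le C\sqrt\alpha$.*

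*Proof.* Let $\psi'=R_i\psi$. For admissible $a$,

$$\langle\psi,T_aw_a\rangle=\gamma_i^{-1}\big(s_i\psi'(a)-\langle\psi',\Pi_ap_{i-1}\rangle\big)+O(\delta)\,|J_a\psi'|.$$

Since $\psi'\perp Z_i$, we have $\mathbb E_a\langle\psi',\Pi_ap_{i-1}\rangle^2\le4\alpha/N$. By (4), the $L^2$ norm of $\langle\psi,T_aw_a\rangle$ is therefore at most

$$(1-\alpha)^{-1}(1+2\sqrt\alpha+C\delta\sqrt d)\,N^{-1/2}.$$

In particular $\|u_i\|\le3N^{-1/2}$, so $\langle\psi,T_aJ_au_i\rangle$ has $L^2$ norm $o(N^{-1/2})$. Adding the constant $\langle\psi,u_i\rangle$ does not change the variance. This proves the covariance bound, and the next two bounds follow from (6).

For admissible $a$,

$$\|T_aw_a-J_a^Tw_a\|^2=w_a^T(G_a^{-1}-I)w_a\le C\alpha,\qquad\|J_a^Tw_a-s_i\phi_a\|^2\le3\alpha.$$

This gives the last claim. $\square$

### 3.2 The construction does not halt

**Lemma 3.2.** *With probability tending to one, $\dim Z_i\le d^{2.1}$ for all $i$.*

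*Proof.* Consider the martingale

$$M_i=\mathcal C(p_ip_i^T)-\sum_{j\le i}\mathcal C(\mathbb E_j\Delta_j\Delta_j^T).$$

The map $\mathcal C$ preserves the semidefinite order, and $\mathcal C(I)=(d/N)I$. So the subtracted sum is at most $(2\alpha/N)I$, and

$$\dim Z_{i+1}\le N^2\|M_i\|_F^2/(4\alpha^2).$$

The increment of $M_i$ consists of $\mathcal C(p_{i-1}\Delta_i^T)$, its transpose, and the centered version of $\mathcal C(\Delta_i\Delta_i^T)$. For independent uniform $a,b$,

$$\|\mathcal C(pq^T)\|_F^2=\mathbb E_{a,b}\langle\Pi_ap,\Pi_bp\rangle\langle\Pi_aq,\Pi_bq\rangle.$$

This is a nonnegative quadratic form in each of $p$ and $q$. Using first $\mathbb E_i\Delta_i\Delta_i^T\preceq(2/N)I$ and then $\mathbb E\,p_{i-1}p_{i-1}^T\preceq(2K/N)I$, we get

$$\mathbb E\|\mathcal C(p_{i-1}\Delta_i^T)\|_F^2\le\frac{4K}{N^2}\,\mathbb E_{a,b}\|J_aJ_b^T\|_F^4\le C_r\frac{Kd^4}{N^4}\le C_r\Big(\frac dN\Big)^3.$$

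Here we used $\mathbb E_a\|J_aJ_b^T\|_F^2=d^2/N$ and hypercontractivity. Likewise, for $\|q\|\le2$, Cauchy–Schwarz and hypercontractivity in $b$ give

$$\|\mathcal C(qq^T)\|_F^2\le\mathbb E_{a,b}|J_b\Pi_aq|^2|J_bq|^2\le C_r\Big(\frac dN\Big)^2\mathbb E_a|J_aq|^2\le C_r\Big(\frac dN\Big)^3.$$

Summing over the steps, $\mathbb E\|M_K\|_F^2\le C_rd^2/N^2$. Doob's maximal inequality completes the proof. $\square$

**Proposition 3.3.** *With probability tending to one, the construction never halts.*

*Proof.* We check the three conditions in (5), recalling that $N\ge c_rd^4$.

*Second condition.* The projector $Q_i-R_i$ has rank at most $\dim Z_i$. When this is at most $d^{2.1}$,

$$\mathbb E_a\|J_a(Q_i-R_i)\|_F^2\le d^{3.1}/N\le C_rd^{-0.9}.$$

So the condition fails at $a_i$ with negligible conditional probability.

For the other two conditions, fix $b\in S$. We show that, except with negligible probability, they hold at $b$ at every step that is reached. Since $a_i$ is independent of the earlier atoms, we may then take $b=a_i$ and sum over $i$.

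*First condition.* Put $B_i=J_bQ_iJ_b^T$ and $Y_i=J_{a_i}Q_iJ_b^T$. If $a_i$ is admissible, then

$$B_i-B_{i+1}=Y_i^T(J_{a_i}Q_iJ_{a_i}^T)^{-1}Y_i.$$

Also $\mathbb E_iY_i^TY_i=(d/N)B_i$. Therefore

$$\frac{B_{i+1}}{\gamma_{i+1}}-\frac{B_i}{\gamma_i}=-\frac{Y_i^TY_i-\mathbb E_iY_i^TY_i}{\gamma_i\gamma_{i+1}}+E_i,\qquad\pm E_i\preceq2\delta(B_i-B_{i+1}).$$

We have $\|Y_i\|\le1$ and $\mathbb E_i\|Y_i\|_F^2\le d^2/N$. So $\|Y_i\|^2\le d^{-1.9}$ except with negligible conditional probability.

After truncation, the martingale part has increments and predictable quadratic variation of norm $O(d^{-1.9})$. By Freedman's inequality it stays below $d^{-0.8}$ except with negligible probability. The bounds on the $E_i$ telescope, giving

$$\|B_i-\gamma_iI\|\le d^{-0.8}+2\delta\big(\alpha+\|B_i-\gamma_iI\|\big).$$

Hence $\|B_i-\gamma_iI\|\le\delta$.

*Third condition.* Put $W_i=J_bp_i$ and $V_i=J_b\Delta_i$. By Lemma 3.1, $\mathbb E_iV_iV_i^T\preceq(2/N)I$. Moreover

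$$|V_i|\le C\big(\|J_{a_i}R_iJ_b^T\|+N^{-1/2}\big)\le d^{-0.9}$$

except with negligible conditional probability.

The increment of $|W_i|^2$ is $2\langle W_{i-1},V_i\rangle+|V_i|^2$. Its conditional mean is at most $2d/N$, and these means sum to at most $2\alpha$. Stop when $|W_i|>1$ and truncate as before. The centered increments are then $O(d^{-0.9})$, with predictable quadratic variation $O(1/d)$. By Freedman's inequality, $|W_i|^2\le3\alpha$ throughout, except with negligible probability. $\square$

## 4 Bounding the Certificate

The increments of $\langle\psi,p_i\rangle$ have heavy tails. The next lemma shows that the small increments behave like a Gaussian sum, and that the large ones are essentially due to atoms at which $\psi$ is large.

**Lemma 4.1.** *Let $\psi\in H$ with $\|\psi\|\le1$ be deterministic or a function of a single atom $a_j$. Fix $\ell\ge1$, and put*

$$\Lambda=1+\ell/\log r,\qquad\mathcal I=\{i:|\psi(a_i)|\ge\alpha^{1/4}\}.$$

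*Outside an event of probability $4e^{-\ell d}$, either the construction halts, or $|\mathcal I|\le C\Lambda\alpha^{-3/16}$ and*

$$|\langle\psi,p\rangle|\le\sqrt{2\ell\alpha v}+\min\Big\{C\Lambda,\ \sum_{i\in\mathcal I}|\psi(a_i)|+C\Lambda\alpha^{1/16}\Big\}. \tag{8}$$

*Proof.* Let $X_i=\langle\psi,\Delta_i\rangle$ and $U_i=|J_{a_i}R_i\psi|$, with $U_i=0$ after a halt. If $\psi$ depends on $a_j$, reveal $a_j$ at time zero. This does not change the conditional law of any other atom. Call $i$ *large* if $U_i>d^{-1.1}$ or $i=j$, and *small* otherwise.

By Lemmas 2.5 and 3.1, the variables $X_i\mathbf 1\{i\text{ small}\}$ are $O(d^{-1.1})$ and have negligible conditional means. Their total conditional variance is at most $\alpha v/d$. By Freedman's inequality, their sum is at most $\sqrt{2\ell\alpha v}+o(1)$ in absolute value, except with probability $2e^{-\ell d}$.

Let $\theta=\frac12cd\log r$, with $c$ from Lemma 2.5. Integrating that tail bound gives, for $i\ne j$,

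$$\mathbb E_i\exp\big(\theta U_i^{3/4}\mathbf 1\{i\text{ large}\}\big)\le1+2\exp(-\theta d^{-0.825}).$$

The product of these bounds is at most $2$. By Markov's inequality and Lemma 3.1, except with probability $2e^{-\ell d}$,

$$\sum_{i\text{ large}}|X_i|^{3/4}\le C\Lambda. \tag{9}$$

Since $|X_i|\le2$, this gives the first bound in the minimum.

If there is no halt, then $|X_i-s_i\psi(a_i)|\le C\sqrt\alpha$ for all $i$. So each $i\in\mathcal I$ has $|X_i|\ge\alpha^{1/4}/2$ and is large. Then (9) bounds $|\mathcal I|$, and

$$\sum_{i\in\mathcal I}|X_i|\le\sum_{i\in\mathcal I}|\psi(a_i)|+C\Lambda\alpha^{5/16}.$$

The other large indices have $|X_i|\le2\alpha^{1/4}$. By (9) they contribute at most $C\Lambda\alpha^{1/16}$. $\square$

*Proof of Theorem 2.2.* We use finitely many events, each of probability tending to one. We may assume that there is no halt and that $\max_{i\ne j}|\langle a_i,a_j\rangle|=o(1)$.

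*Derivative bounds.* For a unit vector $z\in\mathbb C^d$, the real and imaginary parts of $q\mapsto q(z)$ are functionals of norm at most $2$ on $H$. The complex unit sphere has a $1/(10r)$-net of size $(21r)^{2d}$. Apply the first bound in (8) on this net with $\ell=2\log(21r)+1$. Since $\alpha\log r\le1$, we get $|p|\le C$ on the net.

By Cauchy's estimate, the Lipschitz constant of $p$ on the complex unit ball is at most $er$ times its supremum there. Hence $|p(z)|\le C|z|^r$ for all $z\in\mathbb C^d$.

For orthonormal $x,y\in\mathbb R^d$, consider

$$f(s)=p\big(\cos(s/\sqrt r)\,x+\sin(s/\sqrt r)\,y\big).$$

When $|\operatorname{Im}s|\le1$, the argument of $p$ has squared norm $\cosh(2\operatorname{Im}s/\sqrt r)\le e^{2/r}$. So $|f|\le C$ on this strip. Cauchy's estimate now gives an absolute constant $C_0\ge1$ with

$$|f'(s)|\le C_0,\qquad|f'''(s)|\le C_0\qquad(s\in\mathbb R). \tag{10}$$

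*Pointwise bounds.* Put $\tau=1/(4C_0)$. Choose $\rho_1>2$ and then $\zeta\in(0,\tau)$, depending only on $\varepsilon$, so that

$$e^{-(\rho_1-1)^2/4}\le\frac\varepsilon8,\qquad C_0\zeta\le\frac\varepsilon8,\qquad e^{-(\tau-\zeta)^2/4}+C_0\zeta\le1-\frac{\tau^2}6.$$

When Lemma 4.1 is applied to $\psi=\phi_x$, the set $\mathcal I$ has bounded size and its atoms are nearly orthonormal. Hence

$$\sum_{i\in\mathcal I}|\phi_x(a_i)|\le\max_i|\langle x,a_i\rangle|^{r-2}+o(1)\le e^{-\rho(x)^2/4}+o(1). \tag{11}$$

Below, $o_\alpha(1)$ denotes a term that tends to zero with $\alpha$, for fixed $\varepsilon$ and uniformly in $r$.

*The region $\rho\ge\rho_1$.* The sphere has a net of geodesic mesh $\zeta/\sqrt r$ and size $(C\sqrt r/\zeta)^d$. Apply (8) on it with $\ell=\log(C\sqrt r/\zeta)+1$. Then $2\ell\alpha v\le1-\varepsilon+o_\alpha(1)$, and $\Lambda$ is bounded in terms of $\varepsilon$. By (10) and (11), in this region

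$$|p(x)|\le\sqrt{1-\varepsilon}+\varepsilon/4+o_\alpha(1)\le1-\varepsilon/8,$$

provided $\alpha_0$ is small.

*The region $\tau\le\rho\le\rho_1$.* By parity it suffices to consider the caps of radius $\rho_1/\sqrt r$ about the atoms. The cap about $a_j$ has a net of the same mesh and of size $(C\rho_1/\zeta)^d$, depending only on $a_j$. So we may use $\ell=\log(C\rho_1/\zeta)+1$, which does not grow with $r$. A union bound over the $K$ caps gives, for small $\alpha_0$,

$$|p(x)|\le e^{-(\tau-\zeta)^2/4}+C_0\zeta+o_\alpha(1)\le1-\tau^2/8.$$

*The region $\rho\le\tau$.* Take $x=a_j$ in the definition of $f$, and multiply $f$ by $s_j$. By (7), $f(0)=1$ and $f'(0)=0$. The previous case gives $f(\tau)\le1-\tau^2/8$.

Taylor's formula and (10) yield $f''(0)/2\le-1/8+C_0\tau/6$. A second application gives $f(s)\le1-s^2/24$ for $0\le s\le\tau$. Also $f(s)\ge1-C_0\tau>0$ there. The three regions together prove the theorem. $\square$

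## 5 Failure of Recovery

To prove Theorem 2.3 we build a nonnegative density under which any would-be certificate has a mean larger than its maximum. In this section constants may depend on all fixed parameters.

*Proof of Theorem 2.3.* By discarding atoms we may assume $K=\lceil\alpha N/d\rceil$. Let $\mathcal V$ be the space of polynomials of degree at most $r$ on $S$ with mean zero. Its dimension is $m=(1+o(1))N$.

Write its $L^2$ reproducing kernel as $m\,h(\langle x,y\rangle)$. Then $|h|\le1$, and $h(t)=t^r+o(1)$ uniformly. Let $x,y$ be independent and uniform, and put $t=\langle x,y\rangle$. We have $\mathbb E\,h(t)^2=1/m$, so hypercontractivity gives

$$\mathbb P(|h(t)|\ge u)\le\exp(-c_rd\,u^{2/r})\qquad(u\ge d^{-3/2}). \tag{12}$$

Let $\tilde h$ be $h\mathbf 1\{|h|\le d^{-3/2}\}$ minus its mean. By (12), $\|\tilde h-h\|_{L^2}$ is negligible.

Choose $\beta>1/\alpha$ with $\kappa:=\alpha\beta^2<\kappa_r$. Define

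$$L(x)=\prod_{i=1}^K\big(1+\beta d\,\tilde h(\langle x,a_i\rangle)\big)>0,\qquad L_1(x)=\beta d\sum_{i=1}^K\tilde h(\langle x,a_i\rangle).$$

Each factor is $1+O(d^{-1/2})$. Up to a negligible error, $\mathbb E_a\tilde h(\langle x,a\rangle)\tilde h(\langle y,a\rangle)=h(t)/m$. A second-order expansion of each factor gives, uniformly in $x,y$ and $0\le s,s'\le2$,

$$\frac1d\log\mathbb E\,L(x)^sL(y)^{s'}=\kappa\Big(\frac{s^2-s}2+\frac{s'^2-s'}2+ss'h(t)\Big)+o(1). \tag{13}$$

Fix $t_0\in(0,1)$ with $\kappa t_0^{r-2}\le1/4$. Fix $\xi>0$ with $\xi\le\kappa$ and $\xi\le(1-\kappa/\kappa_r)t_0^2/8$. Put

$$\bar L=L\,\mathbf 1\{L\le e^{(\kappa/2+\xi)d}\},\qquad D=\bar L-1-L_1.$$

Let $P$ be the $L^2$ projection onto polynomials of degree at most $r$. We claim that

$$\mathbb E\|PD\|_{L^2}^2=\mathbb E_{x,y}\Big[(1+mh(t))\ \mathbb E\,D(x)D(y)\Big]\longrightarrow0, \tag{14}$$

where the inner expectation is over the atoms. Choose $0<\eta<\xi^2/(4\kappa^2)$ so small that, by (12),

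$$\mathbb E\big[e^{4\kappa d|h(t)|}\mathbf 1\{|h(t)|\le\eta\}\big]\le2.$$

*Pairs with $|h(t)|\le\eta$.* Apply Markov's inequality and (13) with exponents $1+\xi/\kappa$ and $1$. This gives

$$\mathbb E\,(L-\bar L)(x)\,L(y)\le\exp\Big(d\Big(-\frac{\xi^2}{2\kappa}+2\kappa\eta+o(1)\Big)\Big).$$

In the same way, $\mathbb E(L-\bar L)(x)$ is exponentially small. Since $|L_1|\le K$, we may replace $\bar L$ by $L$ in $\mathbb E\,D(x)D(y)$ at exponentially small cost.

The resulting expectation is exactly $(1+z)^K-1-Kz$, where $z$ equals $\beta^2d^2h(t)/m$ up to a negligible error. Its absolute value is at most $(Kz)^2e^{K|z|}$. By Cauchy–Schwarz and hypercontractivity, these pairs contribute to (14) at most

$$o(1)+Cd^2\,\mathbb E\big[(1+m|h|)\,h^2e^{2\kappa d|h|}\mathbf 1\{|h|\le\eta\}\big]\le o(1)+Cd^2m^{-1/2}.$$

This tends to zero because $r\ge5$.

*Pairs with $|h(t)|>\eta$.* Here $|t|^r\ge\eta/2$, so these pairs have exponentially small probability. Also $\mathbb E\bar L\le1$, and $m$ and $|L_1|$ are polynomially bounded. It is therefore enough to show that the integral of $\mathbb E\,\bar L(x)\bar L(y)$ over these pairs is exponentially small.

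The density of $t$ is at most $C\sqrt d\,(1-t^2)^{(d-3)/2}$. For $|t|\le t_0$, (13) gives $\mathbb E\,\bar L(x)\bar L(y)\le e^{d(t^2/4+o(1))}$, which suffices.

For $|t|>t_0$, use $\bar L\le L^se^{(1-s)(\kappa/2+\xi)d}$ with $s=1/(1+|t|^r)$. Then (13) and (3) give

$$\frac1d\log\mathbb E\,\bar L(x)\bar L(y)\le\frac{\kappa|t|^r}{1+|t|^r}+2\xi+o(1)\le\frac{\kappa}{2\kappa_r}\log\frac1{1-t^2}+2\xi+o(1).$$

By the choice of $\xi$, the integral is again exponentially small. This proves (14).

Now suppose that a nonconstant polynomial $f$ of degree at most $r$ attains its maximum at $K-1$ of the atoms. Normalize it so that $f\in\mathcal V$ and $\max f=1$. Then $\|f\|_{L^1}\le2$, so hypercontractivity and Hölder's inequality give $\|f\|_{L^2}\le C_r$. At the remaining atom, $|f|\le C_r\sqrt m=o(K)$. By the reproducing property,

$$\int fL_1=\frac{\beta d}m\sum_if(a_i)+o(1)=\alpha\beta+o(1).$$

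Both $f$ and $L_1$ have mean zero, so

$$0\le\int(1-f)\bar L=1-\int fL_1+\int(1-f)D\le1-\alpha\beta+o(1)+C_r\|PD\|_{L^2}.$$

The error terms do not depend on $f$. Since $\alpha\beta>1$, (14) shows that this inequality fails with probability tending to one. $\square$

## 6 Conclusions and Future Directions

For fixed $r\ge4$ and uniformly random atoms on a high-dimensional sphere, moments of degree at most $r$ determine a probability measure with up to order $d^{r-1}$ atoms, and no more. As $r\to\infty$, the convex problem loses a factor asymptotic to $\log r$ against the parameter count. Maximizing the mass of one atom does not change this leading constant.

Three questions remain.

First, our error bounds for (5) are just too weak when $r=3$, where we expect order $d^2$.

Second, we conjecture that for fixed $r\ge5$ the critical value of $Kd/N$ is $1/(1+E_0(r)^2)$, where $E_0(r)$ is the ground state energy of the spherical pure $r$-spin model [17]. This value comes from treating the least-norm solution of (7) as a Gaussian polynomial, a step we have not justified.

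Third, (1) is infinite-dimensional, and our certificates lie far beyond the range of sums of squares of the same degree. It would be valuable to know whether any polynomial-time method recovers these measures well beyond $d^{r/2}$ atoms.

## References

[1] M. Pilanci, L. El Ghaoui, and V. Chandrasekaran. "Recovery of sparse probability measures via convex programming". NIPS, 2012.

[2] D. Donoho and J. Tanner. "Counting faces of randomly projected polytopes when the projection radically lowers dimension". J. Amer. Math. Soc. 22, 2009.

[3] P. di Dio and K. Schmüdgen. "The multidimensional truncated moment problem: atoms, determinacy, and core variety". arXiv:1703.01497.

[4] S. Kunis, T. Peter, T. Römer, and U. von der Ohe. "A multivariate generalization of Prony's method". Linear Algebra Appl. 490, 2016.

[5] S. Kang and H. Yang. "Simplicial regularizability of the pseudo-moment cone and Carathéodory-type atomic decomposition of moment matrices". arXiv:2605.06854.

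[6] H. García, C. Hernández, M. Junca, and M. Velasco. "Compressive sensing and truncated moment problems on spheres". arXiv:1710.09496.

[7] Q. Li, A. Prater, L. Shen, and G. Tang. "A super-resolution framework for tensor decomposition". Information and Inference, 2022.

[8] B. Kivva and A. Potechin. "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS". Preprint, 2020.

[9] L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. "On generic identifiability of symmetric tensors of subgeneric rank". Trans. Amer. Math. Soc. 369, 2017.

[10] E. Candès and C. Fernandez-Granda. "Towards a mathematical theory of super-resolution". Comm. Pure Appl. Math. 67, 2014.

[11] C. Newman. "Memory capacity in neural network models: rigorous lower bounds". Neural Networks 1, 1988.

[12] S. Lovett and R. Meka. "Constructive discrepancy minimization by walking on the edges". SIAM J. Comput. 44, 2015.

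[13] N. Bansal, D. Dadush, and S. Garg. "An algorithm for Komlós conjecture matching Banaszczyk's bound". SIAM J. Comput. 48, 2019.

[14] A. Perry, A. Wein, and A. Bandeira. "Statistical limits of spiked tensor models". Ann. Inst. H. Poincaré Probab. Statist. 56, 2020.

[15] W. Beckner. "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$". Proc. Natl. Acad. Sci. USA 89, 1992.

[16] J. Tropp. "Freedman's inequality for matrix martingales". Electron. Commun. Probab. 16, 2011.

[17] A. Auffinger, G. Ben Arous, and J. Černý. "Random matrices and complexity of spin glasses". Comm. Pure Appl. Math. 66, 2013.
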